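# Safe-screening rules for atomic-norm regularization with nearly linear dependence on the duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gap-based screening keeps the atoms that a dual estimate exposes up to a tolerance. In the theorem of Fan, Fang and Friedlander, this tolerance is proportional to the square root of the duality gap $G$, and the residual-constrained formulation needs bounds on an unknown multiplier. This paper removes the multiplier bounds and adds a test that costs one projection. The resulting rule is safe on every instance. For every compact atomic set, every smooth convex loss and almost all data with a nonzero primal-dual solution, its tolerance is $O(G\log^{1+\eta}(1/G))$ for each $\eta>0$. For semialgebraic atomic sets the tolerance is $O(G)$, which is optimal. For the nuclear norm, it is also shown that a partial SVD can certify an exact convex reformulation with fewer variables.

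**Keywords** convex analysis, safe screening, atomic norms, cap coverings.

## 1 Introduction

A solution of an atomic-norm regularized problem is a combination

$$x^*=\sum_{a\in\mathcal A}c_a a,\qquad c_a\ge 0,$$

of a few elements of a set $\mathcal A\subseteq\mathbb R^n$. A safe-screening rule uses an approximate solution to certify that certain atoms do not occur in this sum.

Fan, Fang and Friedlander [11, Theorem 5] give such a rule for any compact $\mathcal A$ and for three problem formulations. It keeps every atom whose correlation with the dual estimate is within a multiple of $\sqrt G$ of the largest correlation. The square root arises because the gap locates the dual solution only up to a distance of order $\sqrt G$.

We improve the exponent from $1/2$ to $1$, up to a logarithm, for almost all data. The additional information comes from the primal iterate. After normalization, this iterate lies within $O(G)$ of the optimal supporting hyperplane of $\operatorname{conv}\mathcal A$. So does the midpoint between the iterate and any optimal atom, and hence a projected gradient step from that midpoint can make little progress. We discard an atom when the step makes too much progress. The safety of this test is elementary. The main work is to show that it is effective without any assumption on the shape of $\mathcal A$.

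We then turn to the nuclear norm. It is shown in [11] that restricting the problem to the leading singular subspaces is unsafe, and a useful safe rule is left as an open problem. We show that a nonlinear restriction is safe and preserves convexity.

## 2 Related work

Safe screening is due to El Ghaoui et al. [8]. The gap-based rules of Ndiaye et al. [18] were extended to atomic sets by Sun and Bach [21] and Fan et al. [11]. A later version [12] of the latter theorem keeps both the square root and the multiplier bounds. Smaller safe regions include the dome of Yamada and Yamada [25] and Tran et al. [22] for least squares, and the RYU ball of Tran et al. [23], which subsumes the earlier safe balls. Example 6 shows that the usual test still has tolerance of order $\sqrt G$ on the intersection of these two regions. Tests that reject many atoms at once are due to Herzet and Drémeau [13].

Drusvyatskiy and Lewis [7] prove that convex problems are generically nondegenerate, and our analysis needs a quantitative statement of this kind. We obtain it by adapting the cap-covering argument of Ewald, Larman and Rogers [10] and Bárány and Larman [3]. The outcome is an almost-everywhere form of the engulfing property of convex functions [4]. We transfer it to the problem data with Minty's parametrization [17].

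For the nuclear norm, Zhou and Zhao [27] and Shang and Kong [20] screen linear subspaces; the latter also discuss earlier safe bounds on the rank. Ding et al. [6] compress a semidefinite program to a dual eigenspace, with an error of the order of the square root of the dual suboptimality. Our reduction is exact. It uses the Nyström formula [1, 26], and its convexity comes from partial minimization, as for the $\mathcal U$-Lagrangian [16].

## 3 Preliminaries

Throughout, $\mathcal A$ is compact and $\mathcal C:=\operatorname{conv}\mathcal A$ contains the origin. We write $P$ for the Euclidean projection onto $\mathcal C$, and

$$\gamma(x)=\inf\{t\ge0\mid x\in t\mathcal C\},\qquad \sigma(q)=\max_{a\in\mathcal A}\langle a,q\rangle$$

for the gauge and support functions. An atomic support $\mathcal S(x)$ is the set of atoms in a decomposition $x=\sum c_aa$ with all $c_a>0$ and $\sum c_a=\gamma(x)$. Our statements hold for every such decomposition.

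▶ **Definition 1** (Slack and $\epsilon$-exposed face). The slack of $a\in\mathcal C$ in the direction $q$, and the $\epsilon$-exposed face, are

$$\Delta(a,q)=\sigma(q)-\langle a,q\rangle,\qquad \mathcal F(q,\epsilon)=\{a\in\mathcal A\mid \Delta(a,q)\le\epsilon\}.$$

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. Finite dictionaries, group-norm atoms, and unit rank-one matrices and tensors are examples. We write $|\cdot|$ for Lebesgue measure, $\|M\|$ for the operator norm, and $\|M\|_{\mathcal A}=\max_{a\in\mathcal A}\|Ma\|$.

## 4 Problem setting

Let $f:\mathbb R^m\to\mathbb R$ be convex and $L$-smooth, let $M\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and let $\lambda,\tau,\alpha>0$. The three formulations are

$$\min_x\ p_1(x):=f(b-Mx)+\lambda\gamma(x),\tag{P$_1$}$$

$$\min_x\ p_2(x):=f(b-Mx)\quad\text{s.t.}\quad\gamma(x)\le\tau,\tag{P$_2$}$$

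$$\min_x\ p_3(x):=\gamma(x)\quad\text{s.t.}\quad f(b-Mx)\le\alpha.\tag{P$_3$}$$

Their duals are

$$\min_y\ d_1:=f^*(y)-\langle b,y\rangle\quad\text{s.t.}\quad\sigma(M^*y)\le\lambda,\tag{D$_1$}$$

$$\min_y\ d_2:=f^*(y)-\langle b,y\rangle+\tau\sigma(M^*y),\tag{D$_2$}$$

$$\min_{y,\ \beta>0}\ d_3:=\beta\big(f^*(y/\beta)+\alpha\big)-\langle b,y\rangle\quad\text{s.t.}\quad\sigma(M^*y)\le1.\tag{D$_3$}$$

We set $\beta=\beta^*=1$ for $i=1,2$. As in [11], we consider only instances that have an optimal triple $(x^*,y^*,\beta^*)$ with zero duality gap.

For a feasible triple $(x,y,\beta)$ with finite gap $G:=p_i(x)+d_i(y,\beta)$, put $q=M^*y$, $q^*=M^*y^*$, and

$$R=\sqrt{2L\beta G},\qquad \delta=\|M\|_{\mathcal A}R,\qquad \epsilon_1=\delta,\qquad\epsilon_2=\epsilon_3=2\delta.\tag{1}$$

Table 1 collects the other quantities that depend on the formulation.

| | $(\mathrm P_1)$ | $(\mathrm P_2)$ | $(\mathrm P_3)$ |
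|---|---|---|---|
| $t$ | $\gamma(x)$ | $\tau$ | $\gamma(x)$ |
| $\ell$ | $\lambda$ | $\sigma(q)$ | $1$ |
| $\bar\nu$ | $1$ | $1$ | $1+\delta$ |

**Table 1** In each case $\gamma(x)\le t$ and $\sigma(q)\le\ell$. The values at the optimal triple are denoted by $t^*$ and $\ell^*$.

## 5 The midpoint safe-screening rule

For $i=1,2$, Theorem 5 of [11] states that $\mathcal S(x^*)\subseteq\mathcal F(q,\epsilon_i)$. For $i=3$ it assumes known bounds $0<\underline\beta\le\beta^*\le\bar\beta$ and gives the tolerance

$$2\|M\|_{\mathcal A}\sqrt{2\bar\beta L\big(p_3(x)+\max\{d_3(y,\underline\beta),d_3(y,\bar\beta)\}\big)}.\tag{2}$$

We allow any $\beta>0$ and add the following test.

▶ **Definition 2** (Midpoint test). For an atom $a$, let $v=\frac12(a+x/t)$ and $c=P(v+q)$. The atom passes the test if

$$\langle c-v,q\rangle\le\frac{\bar\nu G}{2t}+R\,\|M(c-v)\|.\tag{3}$$

If $t=0$, every atom passes. Let $\mathcal K$ be the set of atoms in $\mathcal F(q,\epsilon_i)$ that pass. Its tolerance is $\hat\epsilon=\sup_{a\in\mathcal K}\Delta(a,q)$, with $\hat\epsilon=0$ if $\mathcal K$ is empty.

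▶ **Theorem 3** (Safe screening with nearly linear tolerance). *Fix $\mathcal A$, $f$, a formulation $i\in\{1,2,3\}$, and its parameter.*

*a) For every instance and every feasible triple with finite gap,*

$$\mathcal S(x^*)\subseteq\mathcal K\subseteq\mathcal F(M^*y,\hat\epsilon)\qquad\text{and}\qquad\hat\epsilon\le\epsilon_i.$$

*b) For all $(M,b)$ outside a Lebesgue null set, if $x^*\ne0$ and $y^*\neq0$, then for every $\eta>0$,*

$$\hat\epsilon=O\big(G\log^{1+\eta}(1/G)\big)\qquad\text{as }G\to0,$$

*uniformly over feasible triples.*

*c) If $\mathcal A$ is semialgebraic, then (b) holds with $\hat\epsilon=O(G)$.*

Part (a) contains [11, Theorem 5], because the choice $\beta=\bar\beta$ makes $\epsilon_3$ at most (2). The conditions in (b) exclude only trivial cases. If $x^*=0$, the support is empty. If $x^*\ne0$ and $y^*=0$, then $i=2$ and $b-Mx^*$ minimizes $f$. The constants in (b) and (c) depend on the instance, but the rule does not use them, and it remains safe on the null set.

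The proof of (a) is valid for every $c\in\mathcal C$. An inexact projection is therefore safe as long as it lies in $\mathcal C$, and one point $c$ can be reused for many atoms.

The gain in the exponent matters for infinite atomic sets, since for finite sets the earlier rule already identifies the optimal face once $G$ is small. If $\mathcal A$ is connected, then $\mathcal F(q,\epsilon_i)$ either equals $\mathcal A$ or contains an atom of slack exactly $\epsilon_i$.

The next result shows that the order $G$ cannot be improved and that the null set cannot be removed.

▶ **Proposition 4** (Sharpness). *Consider $(\mathrm P_1)$ with $\mathcal A=\{\pm e_1,\pm e_2\}$, $m=2$, $f=\frac12\|\cdot\|^2$ and $\lambda=1$.*

*a) For every $(M,b)$ in a nonempty open set, there are feasible pairs with $G\downarrow0$ at which an atom of $\mathcal S(x^*)$ has slack at least $G/2$.*

*b) Suppose that a rule is safe for every $b$ and depends only on $(\mathcal A,f,M,\lambda,x,y,G)$. For $M=I$ and $b=(2,1)$, there are feasible pairs with $G\downarrow0$ at which the rule keeps an atom of slack $\sqrt G$.*

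## 6 Safe-screening rules for nuclear norm

Let $\mathcal A=\{uv^T\mid u\in\mathbb R^{n_1},\ v\in\mathbb R^{n_2},\ \|u\|=\|v\|=1\}$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $q$. The results of this section hold for every operator $M$, including the sampling operators of matrix completion. They use an index $1\le k<\min\{n_1,n_2\}$ such that

$$\sigma_1-\sigma_{k+1}>\epsilon_i.\tag{4}$$

This condition can be checked with a partial SVD. Suppose that $x^*\ne0$ and that the largest singular value of $q^*$ has multiplicity $k<\min\{n_1,n_2\}$. Then (4) holds for all small $G$, by Lemma 8(c).

▶ **Proposition 5** (Explicit tolerance). *If (4) holds, then $\mathcal S(x^*)\subseteq\mathcal F(q,\tilde\epsilon)$, where*

$$\tilde\epsilon=\sigma_1-\sigma_k+\frac{2L\beta\|M\|_{\mathcal A}^2\,G}{\sigma_1-\sigma_{k+1}-\epsilon_i}.$$

*If the rank of $x^*$ and the multiplicity of the largest singular value of $q^*$ both equal $k$, then $\tilde\epsilon=O(G)$.*

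For comparison, the usual test for $(\mathrm P_1)$ keeps an atom $a$ whenever $\langle a,M^*w\rangle\ge\lambda$ for some $w$ in a safe region.

▶ **Example 6** (Limitation of balls and domes). Let $f=\frac12\|\cdot\|^2$, and suppose that $(\mathrm P_1)$ has a unique solution, of rank at least two. Let $a_1,a_2,\dots$ be the atoms of its SVD, and put $e=M(a_1-a_2)$. Then $\langle e,y^*\rangle=0$, and $e\ne0$ by uniqueness. For small $s>0$, take

$$x=x^*-s(a_1-a_2),\qquad y=y^*,\qquad\text{so that}\qquad G=\tfrac12s^2\|e\|^2.$$

The RYU ball [23] has the segment $[y^*,y^*+se]$ as a diameter. The dome [22, 25] is the ball with diameter $[y^*,b]$, cut by the half-space $\langle Mx,w\rangle\le\lambda\gamma(x)$. Let $e_\perp$ be the component of $e$ orthogonal to $Mx$. Because $b-y^*=Mx+se$, both regions contain $w=y^*+se_\perp$.

Since $\langle Mx^*,y^*\rangle>0=\langle e,y^*\rangle$, the norm of $e_\perp$ stays away from zero as $s\to0$. The numbers $\langle Ma_j,e_\perp\rangle$ have mean zero when weighted by the singular values of $x$, and the first two differ by $\|e_\perp\|^2$. Hence one of them is at least $2c_0$, for a constant $c_0>0$.

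Rotate the left singular vector of that atom through an angle of order $\sqrt s$. This gives an atom $a$ with slack $c_0s$ and $\langle Ma,e_\perp\rangle\ge c_0$, so $\langle a,M^*w\rangle\ge\lambda$. Thus even the intersection of the two regions keeps an atom whose slack has order $\sqrt G$. ◀

### 6.1 Exact reduction with partial SVD

For a symmetric matrix $W$ of order $n_1+n_2$, let $\pi(W)$ be twice its upper-right $n_1\times n_2$ block. Then [19]

$$\|x\|_*=\min\{\operatorname{tr}W\mid W\succeq0,\ \pi(W)=x\}.\tag{5}$$

Let $U_k$ and $V_k$ hold the $k$ leading singular vectors of $q$, and define

$$Q=\frac1{\sqrt2}\begin{bmatrix}U_k\\V_k\end{bmatrix},\qquad \mathcal D=\{WQ\mid W\succeq0\},\qquad \Phi(S)=S(Q^TS)^\dagger S^T.$$

The convex cone $\mathcal D$ consists of matrices with $k(n_1+n_2)$ entries, and $\Phi(S)$ has rank at most $k$.

Let $\mu=\lambda$ if $i=1$, and $\mu=(\sigma_1+\sigma_{k+1})/2$ otherwise. With $F(W)=f(b-M\pi(W))$, define for $W\succeq0$ the convex functions

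$$\begin{aligned}
J_1(W)&=F(W)+\mu\operatorname{tr}W,\\
J_2(W)&=F(W)+\mu(\operatorname{tr}W-\tau)\quad\text{if }\operatorname{tr}W\le\tau,\text{ and }+\infty\text{ otherwise},\\
J_3(W)&=\operatorname{tr}W+(\beta/\mu)\max\{F(W)-\alpha,0\}.
\end{aligned}$$

▶ **Theorem 7** (Safe convex reduction). *Suppose that (4) holds, and let $\Omega=\{S\in\mathcal D\mid J_i(\Phi(S))\le p_i(x)\}$.*

*a) If $W\succeq0$ and $J_i(W)\le p_i(x)$, then $J_i(\Phi(WQ))\le J_i(W)$. The inequality is strict unless $\Phi(WQ)=W$.*

*b) The set $\Omega$ is convex, and $J_i\circ\Phi$ is convex on $\Omega$. The map $\pi\circ\Phi$ sends its minimizers onto the solution set of $(\mathrm P_i)$.*

The number of variables is thus $k(n_1+n_2)$ in place of $n_1n_2$, with no approximation error. Neither uniqueness nor strict complementarity is assumed. There is no conflict with [11, Example 8], because the quantity set to zero is the Schur complement $W-\Phi(WQ)$, which is nonlinear in $W$. By part (a), a descent method for $J_i$ that starts at level $p_i(x)$ may compress every iterate to rank $k$ without increasing the objective.

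## 7 Conclusion

For almost all data, the square root in gap-based screening can be replaced by a nearly linear function of the gap, for every compact atomic set and in all three formulations. For the nuclear norm, the gap also certifies an exact convex reduction.

The rates in Theorem 3 are asymptotic, and we have not studied their constants or the practical cost of the test. We do not know whether the logarithm is needed for atomic sets that are not semialgebraic.

# Appendix

## A Consequences of the duality gap

Let $\Lambda(r,w)=f(r)+f^*(w)-\langle r,w\rangle$. Evaluate the supremum that defines $f^*(w)$ at $r+(w-\nabla f(r))/L$ and use smoothness. This gives the refined Fenchel–Young inequality (see also [23])

$$\Lambda(r,w)\ge\tfrac1{2L}\|w-\nabla f(r)\|^2.\tag{6}$$

With $r=b-Mx$, substituting $\langle b,y\rangle=\langle r,y\rangle+\langle x,q\rangle$ gives the usual splitting of the gap (compare [2]):

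$$p_i(x)+d_i(y,\beta)=\beta\Lambda(r,y/\beta)+\big(t\ell-\langle x,q\rangle\big)+\beta\big(\alpha-f(r)\big).\tag{7}$$

The last term is present only for $i=3$. Every term on the right is nonnegative.

Put $\nu=\beta/\beta^*$ and $g=p_i(x)-p_i(x^*)\le G$. Let $\tilde f=f$ for $i=1,2$, and let $\tilde f$ be the indicator function of $\{f\le\alpha\}$ for $i=3$. We write $w\in\partial_h\psi(r)$ if $\psi(r')\ge\psi(r)+\langle w,r'-r\rangle-h$ for all $r'$.

▶ **Lemma 8.**

*a) We have $\|y-\nu y^*\|\le R$ and $t^*\ell-\langle x^*,q\rangle\le G$. In particular, $|\langle a,q-\nu q^*\rangle|\le\delta$ for $a\in\mathcal C$, and $|\sigma(q)-\nu\sigma(q^*)|\le\delta$.*

*b) We have $0\le t\ell^*-\langle x,q^*\rangle\le g$ and $y^*\in\partial_g\tilde f(b-Mx)$.*

*c) If $x^*\ne0$, then $\sigma(q^*)=\ell^*=\langle x^*/t^*,q^*\rangle$, $\mathcal S(x^*)\subseteq\mathcal F(q^*,0)$, and $\nu\le\bar\nu$. Moreover, $R$ and $\|q-q^*\|$ are $O(\sqrt G)$ as $G\to0$.*

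**Proof.** At the optimal triple every term of (7) vanishes. Hence $y^*=\beta^*\nabla f(b-Mx^*)$ and $\langle x^*,q^*\rangle=t^*\ell^*$.

a) Apply (6) and (7) to $(x^*,y,\beta)$, whose gap is at most $G$.

b) Apply (7) to $(x,y^*,\beta^*)$, whose gap is $g$. This gives the first claim, and also the second for $i=1,2$. If $i=3$ and $f(r')\le\alpha$, then

$$\langle y^*,r'-r\rangle\le\beta^*\big(f^*(y^*/\beta^*)+\alpha\big)-\langle y^*,r\rangle=\beta^*\Lambda(r,y^*/\beta^*)+\beta^*(\alpha-f(r))\le g.$$

c) Compactness of $\mathcal C$ gives $t^*>0$. For a decomposition that defines $\mathcal S(x^*)$, equality holds throughout

$$t^*\ell^*=\sum c_a\langle a,q^*\rangle\le\gamma(x^*)\sigma(q^*)\le t^*\sigma(q^*)\le t^*\ell^*.$$

This proves the first two claims. For $i=1,2$ the others follow from (a), because $\nu=1$.

For $i=3$ we have $\sigma(q^*)=1$, and (a) gives $1-G/t^*\le\sigma(q)\le1$. Thus

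$$1-G/t^*-\delta\le\nu\le1+\delta=1+\|M\|_{\mathcal A}\sqrt{2L\beta^*\nu G}.$$

The upper bound shows that $\nu$ is bounded for $G\le1$. Therefore $R$, $\delta$ and $|\nu-1|$ are $O(\sqrt G)$, and so is $\|y-y^*\|$. ◀

## B Proof of Theorem 3

### B.1 Safety

**Proof of Theorem 3(a).** We may assume that $x^*\neq0$. Let $a\in\mathcal S(x^*)$, so that $\Delta(a,q^*)=0$. By Lemma 8,

$$\langle a,q\rangle\ge\nu\sigma(q^*)-\delta\ge\sigma(q)-2\delta.$$

For $i=1$ the middle expression is $\lambda-\delta\ge\sigma(q)-\delta$. Hence $a\in\mathcal F(q,\epsilon_i)$.

Suppose that $t>0$. Lemma 8(b) gives $\Delta(x/t,q^*)\le G/t$, and so $\Delta(v,q^*)\le G/(2t)$. For every $c\in\mathcal C$,

$$\langle c-v,q\rangle=\nu\langle c-v,q^*\rangle+\langle M(c-v),y-\nu y^*\rangle\le\frac{\bar\nu G}{2t}+R\|M(c-v)\|.$$

Thus $a\in\mathcal K$. The remaining claims follow from Definition 2. ◀

### B.2 Overlapping sections of a convex function

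Let $E:\mathbb R^n\to\mathbb R$ be convex, and let $B$ be a closed ball. For an affine function $\phi\le E$, define the section

$$S(\phi,h)=\{z\in B\mid E(z)-\phi(z)\le h\}.$$

▶ **Lemma 9.** *There is a constant $C_n$, depending only on $n$, with the following property. For all $h>0$ and $\theta\in(0,1)$, there is a measurable set $N=N(B,h,\theta)$ with $|N|\le C_n\theta|B|$ such that, for all affine $\phi,\phi'\le E$,*

$$S(\phi,h)\cap S(\phi',h)\not\subseteq N\quad\Longrightarrow\quad S(\phi',h)\subseteq S(\phi,C_nh/\theta).$$

**Proof.** By John's theorem [14], each convex body $K\subset\mathbb R^d$ satisfies $o+\mathcal E\subseteq K\subseteq o+d\mathcal E$ for a point $o$ and an ellipsoid $\mathcal E$ centered at the origin. Call $o$ the center of $K$, and $o+\frac12\mathcal E$ its core. If an affine function $u$ is nonnegative on $K$, then its linear part is at most $u(o)$ in absolute value on $\mathcal E$. Therefore

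$$\max_Ku\le(d+1)\,u(o)\le2(d+1)\min_{o+\mathcal E/2}u.\tag{8}$$

*Step 1: a packing.* For each affine $\phi\le E$ with $S(\phi,h)\neq\emptyset$, the cap

$$K_\phi=\{(z,s)\mid z\in B,\ E(z)\le s\le\phi(z)+2h\}$$

is a convex body in $\mathbb R^{n+1}$. Choose a maximal family $\{\phi_j\}$ whose caps have pairwise disjoint cores. The family is countable, because cores have interior points. All caps lie in the layer $\{z\in B,\ E(z)\le s\le E(z)+2h\}$, so

$$\sum_j|K_{\phi_j}|\le(2n+2)^{n+1}\,2h|B|.$$

Put $A=2(n+2)$ and $T_j=S(\phi_j,2Ah)$. By convexity, shrinking $T_j$ by the factor $1/(4A)$ about a point of $S(\phi_j,h)$ gives a subset of $S(\phi_j,3h/2)$. Above the latter set, $K_{\phi_j}$ has thickness at least $h/2$. Hence $|T_j|\le(4A)^n(2/h)|K_{\phi_j}|$, and

$$\sum_j|T_j|\le4(4A)^n(2n+2)^{n+1}|B|.$$

*Step 2: the exceptional set.* Let $o_j$ be the center of $T_j$, and define

$$N=\bigcup_j\Big(T_j\setminus\big(\theta o_j+(1-\theta)T_j\big)\Big).$$

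Then $|N|\le(1-(1-\theta)^n)\sum_j|T_j|\le n\theta\sum_j|T_j|$, which is the required bound.

*Step 3: the inclusion.* Let $z\in S(\phi,h)\cap S(\phi',h)$ with $z\notin N$. By maximality, the core of $K_{\phi'}$ meets the core of some $K_{\phi_j}$ at a point $(z_0,s_0)$. Then $z_0\in T_j$ and $s_0\le\phi_j(z_0)+2h$.

For any affine $\chi\le E$, apply (8) on $K_{\phi'}$ to the function $(\zeta,s)\mapsto s-\chi(\zeta)$. This gives

$$E(\zeta)-\chi(\zeta)\le A\big(\phi_j(z_0)+2h-\chi(z_0)\big)\qquad\text{for all }\zeta\in S(\phi',h).\tag{9}$$

The choice $\chi=\phi_j$ shows that $S(\phi',h)\subseteq T_j$. In particular $z\in T_j\setminus N$, so $z\in\theta o_j+(1-\theta)T_j$.

The affine function $u=\phi_j+2Ah-\phi$ satisfies $u\ge E-\phi\ge0$ on $T_j$. Hence

$$\theta u(o_j)\le u(z)\le E(z)+2Ah-\phi(z)\le(2A+1)h.$$

By (8), $u(z_0)\le(n+1)(2A+1)h/\theta$. Finally, (9) with $\chi=\phi$ gives

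$$E-\phi\le Au(z_0)\le A(n+1)(2A+1)h/\theta\qquad\text{on }S(\phi',h).$$

This is the required inclusion. ◀

### B.3 Almost every normal pair is regular

Write $\mathsf n(z)=z-P(z)$. For $z,w\in\mathbb R^n$, define

$$D(z,w)=\Delta(P(z),w)+\tfrac12\|w-\mathsf n(z)\|^2,$$

and for $h>0$, define

$$\omega_z(h)=\sup\big\{\Delta(a,w)\ \big|\ a\in\mathcal A,\ w,w'\in\mathbb R^n,\ \max\{D(z,w),D(z,w'),\Delta(a,w')\}\le h\big\}.$$

The function $\omega_z$ is finite, nonnegative and nondecreasing.

▶ **Lemma 10.** *For almost every $z\in\mathbb R^n$ and every $\eta>0$, we have $\omega_z(h)=O(h\log^{1+\eta}(1/h))$ as $h\downarrow0$. If $\mathcal A$ is semialgebraic, then $\omega_z(h)=O(h)$ for almost every $z$.*

**Proof.** Apply Lemma 9 to $E=\frac12\operatorname{dist}(\cdot,\mathcal C)^2$. Let $\phi_w(z)=\langle z,w\rangle-\sigma(w)-\frac12\|w\|^2$. Expanding $z=P(z)+\mathsf n(z)$ shows that $E(z)-\phi_w(z)=D(z,w)\ge0$.

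For $a\in\mathcal C$ we have $E(a+w')\le\frac12\|w'\|^2$, which gives

$$D(a+w',w')\le\Delta(a,w').\tag{10}$$

Expanding $\phi_{w'}-\phi_w$ at $a+w'$ gives

$$D(a+w',w)-D(a+w',w')=\Delta(a,w)-\Delta(a,w')+\tfrac12\|w-w'\|^2,$$

and hence

$$\Delta(a,w)\le D(a+w',w)+\Delta(a,w').\tag{11}$$

Let $B$ be a ball of integer radius about the origin that contains $z$ and the unit neighborhood of $\mathcal C+\mathsf n(z)$. Let $h\le1/2$, and let $(a,w,w')$ be admissible in the definition of $\omega_z(h)$. Then $z\in S(\phi_w,h)\cap S(\phi_{w'},h)$. Also $\|w'-\mathsf n(z)\|\le1$, so (10) gives $a+w'\in S(\phi_{w'},h)$. By Lemma 9 and (11),

$$z\notin N(B,h,\theta)\quad\Longrightarrow\quad\omega_z(h)\le(C_n+1)h/\theta.\tag{12}$$

There are countably many such balls, so it suffices to discard a null set for each one.

Take $h_k=2^{-k}$ and $\theta_k=1/(k\log^2k)$ for $k\ge3$. Since $\sum\theta_k<\infty$, the Borel–Cantelli lemma shows that almost every $z$ lies in only finitely many of the sets $N(B,h_k,\theta_k)$. The first claim follows from (12) and the monotonicity of $\omega_z$.

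Now hold $\theta$ fixed. By Fatou's lemma, the points that lie in all but finitely many of the sets $N(B,h_k,\theta)$ form a set of measure at most $C_n\theta|B|$. The intersection of these sets over $\theta=1/2,1/3,\dots$ is null. By (12),

$$\liminf_{h\downarrow0}\ \omega_z(h)/h<\infty\qquad\text{for almost every }z.$$

If $\mathcal A$ is semialgebraic, then so is the function $h\mapsto\omega_z(h)/h$, by the Tarski–Seidenberg theorem. A semialgebraic function on $(0,\infty)$ is monotone on some interval $(0,h_0)$ [24, Chapters 2 and 3]. The lower limit is therefore a limit, which proves the second claim. ◀

### B.4 Almost every instance is regular

Put $\kappa=t/\ell$ for $i=1,3$, where $\ell$ is a constant, and put $\kappa=1$ for $i=2$. Let $\kappa^*$ be the value at $x^*$. When $x^*\neq0$, define

$$z^*=x^*/t^*+\kappa^*q^*.$$

By Lemma 8(c), $q^*$ is normal to $\mathcal C$ at $x^*/t^*$. Hence $P(z^*)=x^*/t^*$ and $\mathsf n(z^*)=\kappa^*q^*$.

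▶ **Lemma 11.** *Let $\mathcal N\subset\mathbb R^n$ be a null set. For almost every $(M,b)$, each optimal triple with $x^*\ne0$ and $y^*\ne0$ has two properties:*

*a) $z^*\notin\mathcal N$;*

*b) feasible points satisfy $\|x-x^*\|+|t-t^*|=O(\sqrt g)$ as $g=p_i(x)-p_i(x^*)\to0$.*

**Proof.** *Step 1: the data as a Lipschitz function of the solution.* For $i=2$, define $\hat x(z)=\tau P(z)$ and $\hat q(z)=\mathsf n(z)$ on $Z=\mathbb R^n$. For $i=1,3$, define

$$\hat x(z)=\sigma(\mathsf n(z))P(z),\qquad\hat q(z)=\frac{\ell\,\mathsf n(z)}{\sigma(\mathsf n(z))}\qquad\text{on }Z=\{z\mid\sigma(\mathsf n(z))>0\}.$$

For $u\in\mathbb R^m$, let $\hat r(u)=\operatorname{prox}_{\tilde f}(u)$ and $\hat y(u)=u-\hat r(u)$. All four maps are locally Lipschitz and do not depend on $(M,b)$.

Fix a row index $j$, and let $M_{-j}$ denote the other $m-1$ rows of a matrix. On the open set where $z\in Z$ and $\hat y_j(u)\ne0$, define $\Psi_j(z,u,M_{-j})=(M,b)$ by the equations

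$$M^*\hat y(u)=\hat q(z),\qquad b=M\hat x(z)+\hat r(u).\tag{13}$$

The first equation determines row $j$ of $M$. Thus $\Psi_j$ is locally Lipschitz, and its domain and target both have dimension $mn+m$.

By Rademacher's theorem and the area formula [9, Chapter 3], $\Psi_j$ is differentiable almost everywhere, and $|\Psi_j(X)|\le\int_X|\det\nabla\Psi_j|$ for measurable $X$. Let $X_j$ be the set of points at which $z\in\mathcal N$, or $\Psi_j$ is not differentiable, or its derivative is singular. Then $\Psi_j(X_j)$ is null. From now on, assume that $(M,b)\notin\bigcup_j\Psi_j(X_j)$.

*Step 2: part (a).* Choose $j$ with $y_j^*\ne0$, and let $u^*=b-Mx^*+y^*$. By Lemma 8,

$$\hat x(z^*)=x^*,\qquad\hat q(z^*)=q^*,\qquad\hat r(u^*)=b-Mx^*,\qquad\hat y(u^*)=y^*.$$

Hence $\xi^*=(z^*,u^*,M_{-j})$ satisfies $\Psi_j(\xi^*)=(M,b)$, and so $\xi^*\notin X_j$. This proves (a). It also shows that $\Psi_j$ has an invertible derivative at $\xi^*$. Thus, for some constant $C$,

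$$\|\xi-\xi^*\|\le C\|\Psi_j(\xi)-(M,b)\|\qquad\text{for all }\xi\text{ near }\xi^*.\tag{14}$$

*Step 3: part (b) near $x^*$.* We use the following estimate for a closed proper convex function $\psi$ (see [5]):

$$w\in\partial_h\psi(r)\quad\Longrightarrow\quad\|\operatorname{prox}_\psi(r+w)-r\|^2\le h.\tag{15}$$

To verify it, let $p=\operatorname{prox}_\psi(r+w)$, and add the inequalities $\psi(r)\ge\psi(p)+\langle r+w-p,r-p\rangle$ and $\psi(p)\ge\psi(r)+\langle w,p-r\rangle-h$.

Let $x$ be feasible, with both $g$ and $\|x-x^*\|$ small. For $i=2$ we have $t=t^*$. For $i=1,3$, Lemma 8(b) gives

$$\ell\,|t-t^*|\le g+\|q^*\|\,\|x-x^*\|.\tag{16}$$

Put $z=x/t+\kappa q^*$ and $u=b-Mx+y^*$. Then $\xi=(z,u,M_{-j})$ is near $\xi^*$.

By Lemma 8(b), $\kappa q^*$ is a $(\kappa g/t)$-subgradient of the indicator function of $\mathcal C$ at $x/t$, and $y^*\in\partial_g\tilde f(b-Mx)$. By (15),

$$\big(P(z),\mathsf n(z),\hat r(u),\hat y(u)\big)=\big(x/t,\ \kappa q^*,\ b-Mx,\ y^*\big)+O(\sqrt g).$$

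For $i=1,3$ it follows that $\sigma(\mathsf n(z))=t+O(\sqrt g)$. In all three cases, therefore, $\hat x(z)=x+O(\sqrt g)$ and $\hat q(z)=q^*+O(\sqrt g)$.

Substitution in (13) gives $\Psi_j(\xi)=(M,b)+O(\sqrt g)$. By (14), $\|z-z^*\|=O(\sqrt g)$. Hence

$$\|x-x^*\|\le\|\hat x(z)-\hat x(z^*)\|+O(\sqrt g)=O(\sqrt g).$$

*Step 4: part (b) in general.* Step 3 provides $\rho,g_0,C'>0$ such that $\|x-x^*\|\le C'\sqrt g$ whenever $\|x-x^*\|\le\rho$ and $g\le g_0$. Decrease $g_0$ so that $C'\sqrt{g_0}<\rho$.

Suppose that a feasible $x$ has $g\le g_0$ and $\|x-x^*\|>\rho$. By convexity, the point of $[x^*,x]$ at distance $\rho$ from $x^*$ is feasible and has suboptimality at most $g_0$. This contradicts Step 3. The bound thus holds for all feasible $x$ with $g\le g_0$, and (16) gives the bound on $|t-t^*|$. ◀

### B.5 The tolerance

**Proof of Theorem 3(b) and (c).** Let $\mathcal N$ be the null set of Lemma 10, and let $(M,b)$ satisfy Lemma 11. Write $\bar x=x/t$ and $\bar x^*=x^*/t^*$. All constants below depend only on the instance. By Lemmas 8 and 11, as $G\to0$ we have $t\to t^*>0$, $\bar\nu\to1$, and

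$$R+\|q-q^*\|+\|\bar x-\bar x^*\|=O(\sqrt G),\qquad\Delta(\bar x^*,q)\le G/t^*.\tag{17}$$

Let $a\in\mathcal K$, with $v$ and $c$ as in Definition 2. Put $q'=v+q-c$ and $s=\langle c-v,q\rangle$. The vector $q'$ is normal to $\mathcal C$ at $c$, and $v\in\mathcal C$. Therefore

$$0\le\Delta(v,q')=\langle c-v,q'\rangle=s-\|c-v\|^2.\tag{18}$$

By (3) and (18), $s\le\bar\nu G/(2t)+R\|M\|\sqrt s$. Hence

$$s\le\bar\nu G/t+R^2\|M\|^2=O(G).$$

Since $q'-q=v-c$ and the slack is affine in its first argument, (18) now gives

$$\|q'-q^*\|=O(\sqrt G),\qquad\Delta(a,q')+\Delta(\bar x,q')=2\Delta(v,q')=O(G).\tag{19}$$

Both slacks in this sum are nonnegative, so each is $O(G)$. Because $\langle\bar x-\bar x^*,q^*\rangle\le0$,

$$\Delta(\bar x^*,q')=\Delta(\bar x,q')+\langle\bar x-\bar x^*,q'\rangle\le\Delta(\bar x,q')+\|\bar x-\bar x^*\|\,\|q'-q^*\|=O(G).\tag{20}$$

For every $w$,

$$D(z^*,\kappa^*w)=\kappa^*\Delta(\bar x^*,w)+\tfrac12(\kappa^*)^2\|w-q^*\|^2.$$

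By (17), (19) and (20), the three numbers $D(z^*,\kappa^*q)$, $D(z^*,\kappa^*q')$ and $\Delta(a,\kappa^*q')$ are at most $CG$. The constant $C$ depends neither on $a$ nor on the feasible triple. The definition of $\omega_{z^*}$ then yields

$$\kappa^*\hat\epsilon\le\omega_{z^*}(CG).$$

Since $z^*\notin\mathcal N$, both claims follow from Lemma 10. ◀

## C Proof of Proposition 4

**Proof.** Here (7) reads $G=\frac12\|b-Mx-y\|^2+\|x\|_1-\langle x,M^Ty\rangle$.

a) For $(M,b)$ near $(I,(2,2))$, let $y^*=M^{-T}(1,1)$ and $x^*=M^{-1}(b-y^*)$. Both entries of $x^*$ lie in $(0,2)$, so this pair has zero gap and is optimal. Take $x=x^*$ and $y=y^*-sM^{-T}e_2$. The support atom $e_2$ has slack $s$, and $G=sx_2^*+O(s^2)\le2s$ for small $s>0$.

b) For $s\in(0,1)$, take $x=(1+s,0)$ and $y=(1,1-s)$. This pair has gap $s^2$ both for $b=(2,1)$ and for $b'=x+y+\sqrt2\,se_2$. The rule therefore returns the same set for both instances. The solution for $b'$ is $(1+s,(\sqrt2-1)s)$, so this set contains $e_2$. The slack of $e_2$ is $s=\sqrt G$. ◀

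## D Proof of Proposition 5

For an $n_1\times n_2$ matrix $w$, let

$$H(w)=\begin{bmatrix}0&w\\w^T&0\end{bmatrix}.$$

The eigenvalues of $H(q)$ are the numbers $\pm\sigma_j$, together with $|n_1-n_2|$ zeros. The columns of $Q$ are orthonormal eigenvectors for $\sigma_1,\dots,\sigma_k$. We also have

$$\langle W,H(w)\rangle=\langle\pi(W),w\rangle,\qquad\|H(M^*y')\|=\sigma(M^*y')\le\|M\|_{\mathcal A}\|y'\|.\tag{21}$$

**Proof.** We use the Kato–Temple argument [15]. Let $uv^T\in\mathcal S(x^*)$, and put $\xi=(u,v)/\sqrt2$ and $\rho=\xi^TH(q)\xi=\langle uv^T,q\rangle$.

The unit vector $\xi$ maximizes the Rayleigh quotient of $H(q^*)$, so it is an eigenvector of $H(\nu q^*)$. Since $\rho$ minimizes $\|H(q)\xi-\rho'\xi\|$ over $\rho'$, Lemma 8(a) and (21) give $\|H(q)\xi-\rho\xi\|\le\delta$. No eigenvalue of $H(q)$ lies in $(\sigma_{k+1},\sigma_k)$, so

$$0\le\xi^T(H(q)-\sigma_kI)(H(q)-\sigma_{k+1}I)\xi\le\delta^2-(\sigma_k-\rho)(\rho-\sigma_{k+1}).$$

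By Theorem 3(a) and (4), $\rho-\sigma_{k+1}\ge\sigma_1-\epsilon_i-\sigma_{k+1}>0$. Hence $\sigma_1-\rho\le\tilde\epsilon$.

For the second claim, let $s_1\ge\dots\ge s_k>0$ be the nonzero singular values of $x^*$. Lemma 8(a) and von Neumann's trace inequality give

$$G\ge\sigma_1\|x^*\|_*-\langle x^*,q\rangle\ge\sum_{j\le k}s_j(\sigma_1-\sigma_j)\ge s_k(\sigma_1-\sigma_k).$$

By Lemma 8(c), $\delta^2=O(G)$, and the denominator in $\tilde\epsilon$ has a positive limit. ◀

## E Proof of Theorem 7

**Proof.** Condition (4) gives

$$\sigma_{k+1}+\delta<\mu\quad(i=1,2,3),\qquad\mu<\sigma_1-\delta\le\nu\sigma(q^*)\quad(i=2,3).\tag{22}$$

*Step 1: the lifted problem is equivalent to $(\mathrm P_i)$.* Let $(y',\beta')$ be dual feasible, and let $W\succeq0$ have $J_i(W)<\infty$. Repeat the substitution that gave (7), and use $\langle\pi(W),M^*y'\rangle\le\sigma(M^*y')\operatorname{tr}W$. This yields

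$$J_i(W)+d_i(y',\beta')\ge\beta'\Lambda\big(b-M\pi(W),y'/\beta'\big)+\Gamma_i,\tag{23}$$

where

$$\Gamma_1=0,\qquad \Gamma_2=\big(\sigma(M^*y')-\mu\big)(\tau-\operatorname{tr}W),\qquad \Gamma_3=(\beta/\mu-\beta')\max\{F(W)-\alpha,0\}.$$

The first factors of $\Gamma_2$ and $\Gamma_3$ are positive at both $(y,\beta)$ and $(y^*,\beta^*)$. For $i=2$ this is (22). For $i=3$, dual feasibility and (22) give $\mu<1$ and $\mu<\nu=\beta/\beta^*$.

At $(y^*,\beta^*)$, inequality (23) shows that $J_i(W)\ge p_i(x^*)$. Equality forces $\operatorname{tr}W=\tau$ if $i=2$, and $F(W)\le\alpha$ if $i=3$. So in the case of equality, (5) shows that $\pi(W)$ is feasible and that $p_i(\pi(W))\le J_i(W)$.

Conversely, by (5), each feasible $x'$ equals $\pi(W)$ for some $W\succeq0$ with $J_i(W)\le p_i(x')$. Hence $\min J_i=p_i(x^*)$, and $\pi$ maps the minimizers of $J_i$ onto the solutions of $(\mathrm P_i)$.

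At $(y,\beta)$, inequalities (23) and (6) give

$$J_i(W)\le p_i(x)\quad\Longrightarrow\quad\|\beta\nabla f(b-M\pi(W))-y\|\le R.\tag{24}$$

*Step 2: part (a).* We have $\Phi(WQ)=W^{1/2}\Pi W^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $W^{1/2}Q$. Thus $\Phi(WQ)\succeq0$, and $T=W-\Phi(WQ)$ satisfies $T\succeq0$ and $TQ=0$.

Suppose that $T\ne0$. Let $W_\theta=W-\theta T$ and $\psi(\theta)=J_i(W_\theta)$ for $\theta\in[0,1]$. Each $W_\theta$ is positive semidefinite and has trace at most $\operatorname{tr}W$, so $\psi$ is finite and continuous.

Consider any $\theta<1$ with $\psi(\theta)\le p_i(x)$, and let $w=\beta\nabla f(b-M\pi(W_\theta))$. By (21), (24) and $TQ=0$,

$$\frac{d}{d\theta}\big(\beta F(W_\theta)+\mu\operatorname{tr}W_\theta\big)=\langle H(M^*w),T\rangle-\mu\operatorname{tr}T\le(\sigma_{k+1}+\delta-\mu)\operatorname{tr}T<0.$$

On their domains, $J_1$ and $J_2$ differ from $\beta F+\mu\operatorname{tr}$ by constants, and

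$$J_3=\max\big\{\operatorname{tr},\ (\beta F+\mu\operatorname{tr}-\beta\alpha)/\mu\big\}.$$

Since $\operatorname{tr}W_\theta$ also has a negative derivative, the right derivative of $\psi$ at $\theta$ is negative in each case. Every minimizer of $\psi$ on $[0,1]$ has value at most $\psi(0)\le p_i(x)$. The only minimizer is therefore $\theta=1$, and $\psi(1)<\psi(0)$.

*Step 3: part (b).* Let $S_0,S_1\in\Omega$ and $S=(1-\theta)S_0+\theta S_1$ with $\theta\in[0,1]$. The matrix $W=(1-\theta)\Phi(S_0)+\theta\Phi(S_1)$ is positive semidefinite and satisfies $WQ=S$. By convexity of $J_i$ and part (a),

$$J_i(\Phi(S))\le J_i(W)\le(1-\theta)J_i(\Phi(S_0))+\theta J_i(\Phi(S_1))\le p_i(x).$$

This proves both convexity claims.

By the strict inequality in (a), every minimizer $W$ of $J_i$ equals $\Phi(WQ)$, and $WQ\in\Omega$. Hence $\Phi$ maps the minimizers of $J_i\circ\Phi$ on $\Omega$ onto the minimizers of $J_i$. Step 1 completes the proof. ◀
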